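# The Population k-Means Algorithm Almost Always Finds a Leading Principal Subspace of a Normal Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tarpey (1999) showed that, for an elliptical distribution, the self-consistency algorithm cannot increase the dimension of a set and cannot leave a principal component subspace. We determine the span of every iterate when the elliptical density is everywhere positive: each step multiplies it by the covariance matrix. Our main result concerns the limit of the algorithm for a nonsingular normal distribution in dimension at least two. For every $k\ge2$ and almost every initial set of $k$ points, the algorithm converges to self-consistent points at which the Hessian of the mean squared error is positive semidefinite. These points span a subspace of leading principal components. No eigenvalue gap, step size or random perturbation is needed.

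**Key Words:** Elliptical distributions; Lloyd's algorithm; Principal components; Principal points; Saddle points; Self-consistent points.

## 1. INTRODUCTION

A random vector $Y$ is self-consistent for $X$ when $\mathcal E[X\mid Y]=Y$ almost surely (Tarpey and Flury 1996). The principal curves of Hastie and Stuetzle (1989) and the principal points of Flury (1990) both have this property. The self-consistency algorithm searches for such approximations by alternately projecting $X$ onto a set and taking conditional means. For finite sets it is the $k$-means algorithm of Lloyd (1982), applied to the population.

Tarpey (1999, Propositions 2 and 3) proved two results about this algorithm for centered elliptical distributions. The dimension of the span never increases, and a set lying in a principal component subspace stays there. Any such subspace, including one of small variance, can therefore trap the algorithm. Tarpey, Li, and Flury (1995) had shown that self-consistent points span a principal component subspace, and that globally optimal points span a leading one. These results do not say which subspace the algorithm reaches from a typical start.

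Later work has dealt with convergence. Pagès and Yu (2016) showed that bounded iterates approach the set of self-consistent configurations, and remarked that nothing ensures that the limit is a local minimum. Portales, Cazelles, and Pauwels (2024) proved convergence to a single critical point for globally subanalytic densities with compact convex support.

General theorems on avoiding saddle points are also available (Lee et al. 2019; Cheridito, Jentzen, and Rossmannek 2022; Muşat and Boumal 2025). They require the iteration to be nondegenerate, in the sense that preimages of null sets are null. To our knowledge this has not been established for the multivariate $k$-means step. The step has no tuning parameter that could be made small or generic, and its Jacobian is singular everywhere when $k\le p+1$, where $p$ is the dimension.

We show that for a nonsingular normal distribution, with any $p\ge2$ and $k\ge2$, the starting points that lead to a strict saddle form a null set. Consequently the principal subspace theorem for globally optimal points holds for almost every run of the algorithm.

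Section 2 collects facts about the $k$-means step. Section 3 finds the span of the iterates for elliptical distributions with positive density. Section 4 proves convergence in the normal case. Section 5, which contains most of the work, establishes nondegeneracy. The main theorem and an example are in Section 6, and Section 7 discusses what remains open.

## 2. k-MEANS ALGORITHM

Except in Section 3, $X$ is $N_p(0,\Psi)$ with density $f$, where $p\ge2$ and $\Psi$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$. Fix $k\ge2$. A *configuration* is a list $y=(y_1,\dots,y_k)$ of distinct points of $\mathbb R^p$, and $\Omega$ is the set of configurations. The *domain of attraction* $D_i$ is the closed polyhedron of points having $y_i$ as a nearest point. Put

$$\pi_i=P(X\in D_i),\qquad T_i=\mathcal E[X\mid X\in D_i],\qquad W(y)=\mathcal E\min_i|X-y_i|^2 .$$

One step of the algorithm is the map $T=(T_1,\dots,T_k):\Omega\to\Omega$. Its fixed points are the self-consistent configurations. We have the standard relations

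$$\nabla_{y_i}W=2\pi_i(y_i-T_i),\qquad W(y)-W(T(y))\ge\sum_i\pi_i|y_i-T_i|^2. \tag{2.1}$$

More generally, a tuple $\ell=(\ell_1,\dots,\ell_k)$ of affine functions with distinct gradients has domains $D_i=\{x:\ell_i(x)\ge\ell_j(x)\text{ for all }j\}$. A configuration corresponds to $\ell_i(x)=y_i\cdot x-|y_i|^2/2$. Let $\omega_{ij}$ be surface measure on $D_i\cap D_j$, multiplied by $f/|\nabla\ell_i-\nabla\ell_j|$.

Perturb $\ell$ in the direction of an affine tuple $v$, and denote derivatives by dots. Differentiating the integral over a polyhedron with respect to its bounding hyperplanes gives (compare Pollard 1982)

$$\dot\pi_i=\sum_{j\ne i}\int(v_i-v_j)\,d\omega_{ij},\qquad \pi_i\dot T_i=\sum_{j\ne i}\int(x-T_i)(v_i-v_j)\,d\omega_{ij}. \tag{2.2}$$

These derivatives exist and are continuous as long as $\pi_i>0$ and the hyperplanes $\{\ell_i=\ell_j\}$, $j\ne i$, are distinct. This is always so for configurations, where moving $y_i$ in the direction $\delta_i$ corresponds to $v_i(x)=\delta_i\cdot(x-y_i)$. Thus $T$ is $C^1$ and $W$ is $C^2$ on $\Omega$. For any affine tuple $u$, (2.2) gives

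$$Q(u,v):=\sum_{i<j}\int(u_i-u_j)(v_i-v_j)\,d\omega_{ij}=\sum_i\{u_i(T_i)\dot\pi_i+\pi_i\nabla u_i\cdot\dot T_i\}. \tag{2.3}$$

Call a set of indices *active* if it is the set of maximizers of $\ell_i(x)$ at some $x$. Call a tuple, or a configuration, *simple* if

(a) the gradients indexed by any active set are affinely independent;

(b) for each $u\neq0$, the gradients that maximize $u\cdot\nabla\ell_i$ are affinely independent.

A configuration is in *general position* if every set of at most $p+1$ of its points is affinely independent and no $p+2$ of them lie on a sphere. Almost every configuration is in general position, and hence simple.

**Lemma 1.** *The simple tuples form an open set. On it the family of active sets is locally constant, and $\pi_i$ and $\int_{D_i}xf$ are real analytic.*

*Proof:* Let $\ell$ be simple. By (a), nonempty subsets of active sets are active, and active sets persist under small perturbations. Condition (b) is open.

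Suppose $I$ is active for $\ell^n$ at $x_n$, where $\ell^n\to\ell$. If a subsequence of $x_n$ converges, $I$ lies in an active set of $\ell$. Otherwise we may assume $x_n/|x_n|\to u$, and $I$ lies in the set $H$ of maximizers of $u\cdot\nabla\ell_i$. By (b), the $\ell_i$ with $i\in H$ agree at some $x_0$, so $H$ is active at $x_0+tu$ for large $t$. In both cases $I$ is active for $\ell$. This proves openness and local constancy.

Next we use the inclusion–exclusion identity of Naiman and Wynn (1997):

$$1_{D_i}(x)=\sum_{J\not\ni i,\ J\cup\{i\}\text{ active}}(-1)^{|J|}\prod_{j\in J}1\{\ell_j(x)>\ell_i(x)\}.$$

(For $x$ outside a nonempty $D_i$, the sum is one minus the Euler characteristic of the union of the faces visible from $x$. That union is a deformation retract of $D_i$, so the sum is zero.) By (a), the expectation of each product is an orthant probability for a nonsingular normal law. It is analytic in $\ell$ and in the mean of $X$. Differentiating in the mean gives the claim for $\int_{D_i}xf$. □

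## 3. SELF-CONSISTENCY ALGORITHM FOR ELLIPTICAL DISTRIBUTIONS

Let $S_0\subset\mathbb R^p$ be nonempty and closed. Given $S_j$, let $Y_j$ be the point of $S_j$ nearest to $X$, and let $S_{j+1}$ be the support of $\mathcal E[X\mid Y_j]$. Nearest points in a closed set are unique Lebesgue almost everywhere.

The regression argument of Tarpey (1999) implicitly gives the inclusion $\subset$ in the next result. We prove equality. The algorithm therefore performs subspace iteration, as does the EM algorithm for principal components of Roweis (1998).

**Proposition 1.** *Let $X$ be elliptical with mean zero, nonsingular covariance matrix $\Psi$, and an everywhere positive density. Put $V_0=\operatorname{span}\{y-z:y,z\in S_0\}$. Then, for every $j\ge1$, both the affine hull and the span of $S_j$ equal $\Psi^jV_0$.*

*Proof:* The affine hull of $S_j$ contains $\mathcal EX=0$ for $j\geq1$. It therefore suffices to show that $\operatorname{span}S_1=\Psi V_0$.

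Write $y(x)$ for the nearest point of $S_0$. Fix $u\ne0$, put $w=\Psi u$, and define

$$\rho x=x-2\,\frac{u\cdot x}{u\cdot w}\,w .$$

This reflection preserves the law of $X$ and changes the sign of $u\cdot x$. Since $u\perp S_1$ exactly when $\mathcal E[u\cdot X\mid Y_0]=0$, we must show that the latter holds exactly when $w\perp V_0$.

If $w\perp V_0$, then $y(\rho x)=y(x)$, and the conditional mean vanishes by symmetry. Conversely, if it vanishes, then

$$\mathcal E[(y(X)-y(\rho X))\cdot(X-\rho X)]=\frac{4}{u\cdot w}\,\mathcal E[(u\cdot X)(w\cdot Y_0)]=0 .$$

Twice the integrand on the left is

$$\{|X-y(\rho X)|^2-|X-y(X)|^2\}+\{|\rho X-y(X)|^2-|\rho X-y(\rho X)|^2\},$$

and both terms are nonnegative. Hence $y(x)=y(\rho x)$ almost everywhere.

By Fubini's theorem there is an $x_0\perp u$ such that $x_0+tw$ and $x_0-tw$ have the same unique nearest point for almost every $t$. Domains of attraction are convex, so a single $y\in S_0$ is nearest along the whole line $x_0+\mathbb Rw$. Letting $t\to\pm\infty$ gives $w\cdot(z-y)=0$ for every $z\in S_0$. □

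In particular, the dimension is exactly preserved. Suppose that $\dim V_0=q$, that $\lambda_q>\lambda_{q+1}$, and that no nonzero vector of $V_0$ is orthogonal to the first $q$ eigenvectors. Then $\operatorname{span}S_j$ approaches the span of these eigenvectors at rate $O((\lambda_{q+1}/\lambda_q)^j)$.

This does not identify the span of the limit, because the points may flatten as $j\to\infty$. For example, $k>p$ points in general position span $\mathbb R^p$ at every step, whatever their limit may be.

## 4. CONVERGENCE FOR NORMAL DISTRIBUTIONS

We return to the normal distribution. The convergence proof follows the gradient-inequality approach of Absil, Mahony, and Andrews (2005) and Portales et al. (2024). Because the support is unbounded, boundedness and definability need separate arguments. We use three published results.

1. If a square integrable distribution has convex support and gives no mass to hyperplanes, then bounded $k$-means iterates, started from distinct points of the support, have pairwise distances bounded away from zero (Pagès and Yu 2016, Theorem 2.1(a) of the arXiv version).
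2. There is an o-minimal expansion of the real field in which every $C^1$ solution $F$, on a definable connected open set, of a system $\partial F/\partial x_i=G_i(x,F)$ with definable $C^1$ functions $G_i$ is definable (Speissegger 1999).
3. If $W$ is $C^1$ and definable in an o-minimal structure, then each point $y^*$ has a neighborhood on which $\psi'(W-W(y^*))\,|\nabla W|\ge1$ whenever $W-W(y^*)$ is positive and small. Here $\psi$ is continuous, concave and increasing, is $C^1$ away from zero, and has $\psi(0)=0$ (Kurdyka 1998).

Write $|x|_*=(x^\top\Psi^{-1}x)^{1/2}$.

**Proposition 2.** *For every $y\in\Omega$, the iterates $T^t(y)$ converge to a self-consistent configuration in $\Omega$.*

*Proof:* Let $x_i^*$ minimize $|x|_*$ on $D_i$. The field $(x-x_i^*)f$ has nonnegative outward flux through $\partial D_i$. The divergence theorem therefore gives $\mathcal E[(X-x_i^*)^\top\Psi^{-1}X\mid X\in D_i]\le p$. Also $(x-x_i^*)^\top\Psi^{-1}x_i^*\ge0$ on $D_i$. Hence

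$$|T_i-x_i^*|_*\le\sqrt p. \tag{4.1}$$

Let $r_1\le\dots\le r_k$ be the ordered values of $|y_i|_*$, and let $r_1'\le\dots\le r_k'$ be those of $|T_i|_*$. Some domain contains the origin, so $r_1'\le\sqrt p$. Put $\theta=1/(2+\sqrt{\lambda_1/\lambda_p})$. We claim that

$$r_{m+1}'\le(1-\theta)r_{m+1}+\theta r_m+\sqrt p. \tag{4.2}$$

If $r_{m+1}=r_m$, this follows from (4.1). Otherwise, shrink the point of norm $r_{m+1}$ toward the origin until its norm is $(1-\theta)r_{m+1}+\theta r_m$. By the choice of $\theta$, the result is closer in Euclidean distance to its original position than to any of the $m$ inner points. Thus at least $m+1$ domains contain a point of at most this norm, and (4.1) gives (4.2).

Induction on $m$ shows that the iterates are bounded. By result 1 they lie in a compact subset of $\Omega$, on which the $\pi_i$ are bounded below.

We now show that $W$ is definable in the structure of result 2, which contains the exponential function. For positive definite $R$, let $F_m(R,b)=P(Z\le b)$ with $Z\sim N_m(0,R)$. Each $\partial F_m/\partial b_i$ is a univariate normal density times a value of $F_{m-1}$ at semialgebraic arguments, where $F_0=1$. Each $\partial F_m/\partial R_{ij}$ is a constant multiple of $\partial^2F_m/\partial b_i\partial b_j$ (Plackett 1954). Derivatives of definable functions are definable, so induction and result 2 show that every $F_m$ is definable.

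The probability $P(X+\mu\in D_i)$ equals $\lim_{\varepsilon\downarrow0}F_{k-1}(R+\varepsilon I,b)$, with $R$ and $b$ polynomial in $(y,\mu)$. It is therefore definable. Its derivatives in $\mu$ give the first and second moments of $X$ over $D_i$, and hence $W$.

Write $y^t=T^t(y)$. Let $y^*$ be an accumulation point, and put $e_t=W(y^t)-W(y^*)$, so that $e_t\downarrow0$. If some $e_t$ is zero, (2.1) shows that $y^t$ is fixed. Otherwise (2.1), result 3 and concavity give a constant $c>0$ such that

$$\psi(e_t)-\psi(e_{t+1})\ge\frac{e_t-e_{t+1}}{|\nabla W(y^t)|}\ge c\,|y^{t+1}-y^t|$$

whenever $y^t$ is near $y^*$. Summing from an iterate sufficiently close to $y^*$ shows that the sequence never leaves the neighborhood and has finite length. It converges to $y^*$, which is fixed by continuity. □

## 5. THE JACOBIAN OF THE k-MEANS STEP

We treat $k=p+2$ by a convexity argument. Larger $k$ is reduced to this case by dilating the configuration. For smaller $k$ we pass from configurations to partitions.

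### 5.1 EXACTLY p + 2 POINTS

**Lemma 2.** *If $k=p+2$, then $T$ is at most two-to-one on the configurations in general position. Consequently $\det dT$ does not vanish identically on any nonempty open subset of $\Omega$.*

*Proof:* First, the domains determine the configuration. Let $y$ and $y'$ be in general position and have the same domains. Every domain has a vertex, so there are two different active sets $I$ and $I'$ of size $p+1$, attained at different vertices $c$ and $c'$. They cover all the indices and share $p\ge2$ of them.

For $i,j\in I$, the domains $D_i$ and $D_j$ share a facet, so $y_i'-y_j'$ is a multiple of $y_i-y_j$. Considering triangles shows that the multiple does not depend on the pair. The same holds on $I'$. Hence $y_i'=\kappa y_i+b$ for all $i$, with a single $\kappa$ and $b$. The map $x\mapsto\kappa x+b$ fixes both circumcenters $c$ and $c'$, so $y'=y$.

Now suppose three different configurations have the same image $(T_i)$. By Proposition 1 the $T_i$ affinely span $\mathbb R^p$. The solutions of $\sum\pi_i=1$ and $\sum\pi_iT_i=0$ therefore form a line. So one of the three probability vectors, say $\pi$ belonging to the tuple $\ell$, is a convex combination of the other two. For either of the others, with domains $D_i'$ and probabilities $\pi_i'$,

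$$\sum_i\pi_i'\ell_i(T_i)=\sum_i\int_{D_i'}\ell_if\le\mathcal E\max_i\ell_i(X)=\sum_i\pi_i\ell_i(T_i).$$

Equality requires $D_i'=D_i$ for all $i$, which has been excluded. Both inequalities are thus strict, contradicting the convex combination.

Finally, if $\det dT$ vanished on an open set, the constant rank theorem would give an infinite fiber among the configurations in general position. □

### 5.2 MORE THAN p + 2 POINTS

By Lemma 1, $T$ is analytic on each connected component of the set of simple configurations. We need one nonsingular point in every component, and we look for it near a particular kind of boundary point.

**Lemma 3.** *Let $k\ge p+3$, and let $U$ be a component of the set of simple configurations. Then $\partial U$ contains a configuration in which every $p+1$ points are affinely independent, exactly one set of $p+2$ points lies on a sphere, and that set is active.*

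*Proof:* Let $O\supset U$ be the component of the open set of configurations satisfying (b). We first find in $O\setminus U$ a configuration in general position.

Take $y\in U$ in general position, an active set $I$ of size $p+1$, and $j\notin I$. Write $y_j=\sum_{i\in I}\alpha_iy_i$ with $\sum\alpha_i=1$. All the $\alpha_i$ are nonzero.

Suppose two of them, say $\alpha_1$ and $\alpha_2$, are positive. Take the affine function $g$ with $g(y_1)=\alpha_2$, $g(y_2)=-\alpha_1$, and $g(y_i)=0$ for the other $i\in I$. Then $g(y_j)^2=0<\sum\alpha_ig(y_i)^2$. Let $B$ be the positive square root of $\nabla g\nabla g^\top+\varepsilon\,\mathrm{Id}$. For small $\varepsilon>0$ we get $|By_j|^2<\sum\alpha_i|By_i|^2$. This says that $By_j$ is strictly inside the sphere through the points $By_i$, $i\in I$. So $I$ is not active for $By$ or for nearby configurations. Invertible linear maps preserve (b), and $B$ can be joined to the identity through such maps. Hence $By\in O$, and a small perturbation gives the required configuration.

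Suppose instead that only $\alpha_1$ is positive. Then $y_1$ is interior to the convex hull of the other points. It can be moved freely in that interior, avoiding those points, without leaving $O$. The other $k-1\ge p+2$ points have an active set $I'$ of size $p+1$, and one of them, $y_m$, lies strictly outside the corresponding sphere. The set $I'$ is active when $y_1$ is near $y_m$, and is not active when $y_1$ is inside the simplex indexed by $I'$. Both positions can be chosen to give general position. By Lemma 1 they do not both belong to $U$.

Next, for $|J|=p+2$, let $P_J$ be the determinant with rows $(1,y_i^\top,|y_i|^2)$, $i\in J$. For $|I|=p+1$, let $H_I$ be the determinant with rows $(1,y_i^\top)$, $i\in I$. Let $Z$ be the set on which some $P_J$ vanishes together with another of these polynomials.

The set $Z$ has codimension at least two. To see this, choose $j\in J$ such that the second polynomial does not involve $y_j$. Then $P_J$ is a nonzero polynomial in $y_j$, unless the $p+1$ lifted points $(y_i,|y_i|^2)$, $i\in J\setminus\{j\}$, are affinely dependent. That exception itself has codimension at least two, since an affine subspace of dimension at most $p-1$ meets the paraboloid in dimension at most $p-2$.

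Hence $O\setminus Z$ is path connected. Follow a path in it from $y$ to the configuration found above, and let $a$ be its first point outside $U$. Then $a$ satisfies (b) but is not simple, so it has an affinely dependent active set. The points of this set lie on a sphere, so their lifts are affinely dependent and some $P_J$ vanishes. Since $a\notin Z$, no other polynomial in our list vanishes. The active set must therefore be $J$. □

**Proposition 3.** *If $k\ge p+2$, then $\det dT\ne0$ almost everywhere on $\Omega$.*

*Proof:* By Lemmas 1 and 2, it suffices to take $k\ge p+3$ and find a nonsingular point in a given component $U$. Take $a\in\partial U$ from Lemma 3, with special set $J=\{1,\dots,p+2\}$. Since $U$ is invariant under translations and dilations, we may center the special sphere at the origin.

The derivative of $P_J$ at $a$ in the direction $z$ is twice the determinant with rows $(1,a_i^\top,a_i\cdot z_i)$, $i\in J$. This is a nonzero linear form in $z$. Near $a$, the hypersurface $P_J=0$ has two connected sides consisting of configurations in general position, and at least one side lies in $U$. Choose $z^0$ pointing strictly into that side. For each $z$ near $z^0$ and all small $s>0$, we then have $a/s+z\in U$.

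We show that $dT$ is nonsingular at $a/s+z$ for suitable $z$ and small $s$.

*Step 1: the first $p+2$ points.* Let $\Gamma(s,z)$ be the Jacobian determinant of the $(p+2)$-point algorithm at $(a_i/s+z_i)_{i\in J}$. The $|a_i|$, $i\in J$, are equal, so the domains of these points are those of the tuple

$$(a_i+sz_i)\cdot x-a_i\cdot z_i-s|z_i|^2/2,\qquad i\in J .$$

At $(s,z)=(0,z^0)$ this tuple is simple. Indeed, every $p+1$ of its gradients are affinely independent, and the choice of $z^0$ prevents all $p+2$ functions from agreeing at a point. Its domains have interior points because every $a_i$, $i\in J$, is a vertex of the convex hull of these points.

By Lemma 1, $\Gamma$ extends analytically to a neighborhood of $(0,z^0)$. By Lemma 2 it is not identically zero. We can therefore fix $z$ near $z^0$ such that

$$|\Gamma(s,z)|\ge cs^n\quad\text{for all small }s>0, \tag{5.1}$$

for some $c>0$ and $n\geq0$.

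*Step 2: triangular form.* Rescaling does not change the Jacobian. From now on we use the configuration $y=a+sz$ and the law $N_p(0,s^2\Psi)$. Call a quantity *negligible* if it is $O(e^{-c/s^2})$ for some $c>0$, and *moderate* if it is $O(e^{\varepsilon/s^2})$ for every $\varepsilon>0$.

Let $D_i^0$ be the domains of $a$. Let $x_i^*$ minimize $|x|_*$ on $D_i^0$, and put $d_i=|x_i^*|_*$. Then $d_i=0$ exactly for $i\in J$. Number the points so that $d_i$ is nondecreasing.

For $i\notin J$, let $I$ be the active set of $a$ at $x_i^*$. It differs from $J$, so its points are affinely independent. The Kuhn–Tucker conditions give

$$\Psi^{-1}x_i^*=\sum_{j\in I\setminus\{i\}}\beta_j(a_i-a_j),\qquad\beta_j\ge0,\quad\sum\beta_j>0. \tag{5.2}$$

The representation of a vector as a combination of the $a_j$, $j\in I$, with coefficients summing to zero is unique. In (5.2), only $a_i$ has a positive coefficient. So $x_i^*$ cannot also minimize $|x|_*$ on $D_j^0$ for another $j\in I$. We conclude that

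$$d_j<d_i\quad\text{for every }j\in I\setminus\{i\}. \tag{5.3}$$

By (2.2), the blocks of the Jacobian are

$$\frac{\partial T_i}{\partial y_i}=\frac1{\pi_i}\sum_{j\ne i}\int(x-T_i)(x-y_i)^\top d\omega_{ij},\qquad \frac{\partial T_i}{\partial y_j}=-\frac1{\pi_i}\int(x-T_i)(x-y_j)^\top d\omega_{ij}.$$

The $T_i$ stay bounded by the rescaled form of (4.1). Considering small balls inside $D_i^0$ near $x_i^*$ gives $\pi_i\ge\exp\{-(d_i^2+o(1))/2s^2\}$.

Every limit point of $D_i\cap D_j$ as $s\to0$ belongs to $D_i^0\cap D_j^0$. Hence the contribution of $\omega_{ij}$ to block row $i$ is moderate. It is negligible unless $x_i^*\in D_j^0$. By (5.3), all blocks with $j>i$ and $j\notin J$ are negligible.

Deleting the points outside $J$ changes the first $p+2$ domains and their facets only inside the deleted domains, which stay a positive distance from the origin. So the block indexed by $J\times J$ differs negligibly from the Jacobian in Step 1. Expanding the determinant gives

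$$\det dT=\Gamma(s,z)\prod_{i\notin J}\det\frac{\partial T_i}{\partial y_i}+\text{a negligible term}. \tag{5.4}$$

*Step 3: the remaining diagonal blocks.* Fix $i\notin J$, take $I$ and $\beta_j$ from (5.2), and put $K=\{j:\beta_j>0\}$.

Use as affine coordinates the functions $\ell_i-\ell_j$, $j\in I\setminus\{i\}$, formed from $y=a+sz$, completed by $p+1-|I|$ fixed affine functions vanishing at $x_i^*$. These coordinates depend smoothly on $s$, including at $s=0$. Divide those indexed by $K$ by $s^2$ and call them $\xi$. Divide the others by $s$ and call them $\tau$. Put $\zeta=(\xi,\tau)$.

After subtracting its value at $\zeta=0$, the exponent $|x|_*^2/2s^2$ converges pointwise, by (5.2), to

$$\sum_{j\in K}\beta_j\xi_j+q(\tau),$$

where $q$ is a quadratic polynomial with positive definite leading part. On $\{\xi\ge0\}$ the same difference is at least $c(|\xi|+|\tau|^2)-C$, uniformly for small $s$.

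The domain $D_i$ is described by $\xi\ge0$, by nonnegativity of certain coordinates of $\tau$, and by constraints indexed outside $I$. The latter hold at any fixed $\zeta$ once $s$ is small. Dominated convergence now gives the following limits, with convergence of all moments.

- Given $X\in D_i$, the $\xi_j$ become independent exponential variables with rates $\beta_j$. They become independent of $\tau$, whose limiting covariance matrix $\Sigma$ is positive definite.
- For $j\in K$, the measure $s^2\omega_{ij}/\pi_i$ converges to $\beta_j$ times the same limiting law with $\xi_j$ set to zero.
- For the other $j$, the measure $s^2\omega_{ij}/\pi_i$ tends to zero. It is $O(s)$ for $j\in I\setminus(K\cup\{i\})$ and negligible for $j\notin I$.

Let $\bar\zeta=\zeta(T_i)$. Given $\delta\in\mathbb R^p$, write $\delta\cdot(x-y_i)=h+\eta\cdot(\zeta-\bar\zeta)$, and define the linear maps

$$G_s(h,\eta)=\frac{s^2}{\pi_i}\sum_{j\ne i}\int(\zeta-\bar\zeta)\{h+\eta\cdot(\zeta-\bar\zeta)\}\,d\omega_{ij},$$

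$$N_s(h,\eta)=s^2\{h+\eta\cdot(\zeta(y_i)-\bar\zeta)\}.$$

The change of coordinates gives

$$|\eta|\ge cs^2|\delta|,\qquad\Big|\frac{\partial T_i}{\partial y_i}\,\delta\Big|\ge c\,|G_s(h,\eta)|,\qquad N_s(h,\eta)=0. \tag{5.5}$$

Put $b=\sum\beta_j$. By the limits above, $G_s$ converges to the linear map whose $\tau$ component is $b\Sigma\eta_\tau$ and whose $\xi_j$ component is $-h+b\eta_j/\beta_j^2$. Since $(\ell_i-\ell_j)(y_i)=|y_i-y_j|^2/2$ and $\tau(y_i)=O(1/s)$, the functional $N_s$ converges to $\frac12\sum_{j\in K}\eta_j|a_i-a_j|^2$.

The limit of $(G_s,N_s)$ is injective. If the first part vanishes, then $\eta_\tau=0$ and $\eta_j=h\beta_j^2/b$ for all $j\in K$. The second part then vanishes only for $h=0$.

Thus (5.5) gives $|(\partial T_i/\partial y_i)\delta|\ge cs^2|\delta|$ for small $s$, and so $|\det\partial T_i/\partial y_i|\ge cs^{2p}$. Together with (5.1), this bounds the first term of (5.4) below in absolute value by a power of $s$. Hence $\det dT\ne0$ for small $s$. □

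### 5.3 AT MOST p + 1 POINTS

Let $k\le p+1$, and let $\Omega_0$ be the set of affinely independent configurations. It has full measure, and $T(\Omega_0)\subset\Omega_0$ by Proposition 1. Dilating such a configuration about its circumcenter leaves the domains unchanged, so $dT$ is singular.

Let $\mathcal D$ be the set of tuples with affinely independent gradients, modulo $\ell_i\mapsto\kappa\ell_i+g$ with $\kappa>0$ and $g$ affine. It is an open subset of a sphere. The natural map $\Pi:\Omega_0\to\mathcal D$ is a surjective submersion. Indeed, prescribing $\ell_i-\ell_k=b_i\cdot x-h_i$ amounts to setting $y_i=y_k+b_i$ and solving the independent linear equations $b_i\cdot y_k=h_i-|b_i|^2/2$.

Since $T(y)$ depends only on $\Pi(y)$, Lemma 1 gives an analytic map $\widetilde T:\mathcal D\to\mathcal D$ with $\Pi\circ T=\widetilde T\circ\Pi$.

**Proposition 4.** *If $k\le p+1$, then $d\widetilde T$ is nonsingular almost everywhere on $\mathcal D$.*

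*Proof:* Let $V$ be the span of the $T_i$, which is also their affine hull. Let $c\in V$ be their circumcenter, and write $c=\sum\gamma_iT_i$ with $\sum\gamma_i=1$. Define

$$\Delta(\ell)=\sum_i\gamma_i\ell_i(T_i)-\sum_i\pi_i\ell_i(c).$$

We show that $d\widetilde T$ is nonsingular wherever $\Delta\ne0$.

Let the tuple $v$ represent a vector in its kernel. Then $\dot T$ is in the kernel of $d\Pi$ at $(T_i)$, so for some scalar $\kappa$ and affine $g$,

$$\dot T_i\cdot(x-T_i)=\kappa(T_i\cdot x-|T_i|^2/2)+g(x)\quad\text{for all }i.$$

Comparing coefficients gives $\dot T_i=\kappa(T_i-c)+n$ with $n\perp V$. Differentiating $\sum\pi_i=1$ and $\sum\pi_iT_i=0$ now gives $n=0$ and $\dot\pi_i=\kappa(\gamma_i-\pi_i)$.

Since $\ell_i=\ell_j$ on $D_i\cap D_j$, we have $Q(\ell,v)=0$. By (2.3), this reads $\kappa\Delta=0$. So $\kappa=0$, all the $\dot\pi_i$ and $\dot T_i$ vanish, and $Q(v,v)=0$.

Every two domains share a facet. Hence $v_i-v_j=\kappa_{ij}(\ell_i-\ell_j)$ for scalars $\kappa_{ij}$. Affine independence, applied to triples, makes all the $\kappa_{ij}$ equal. Thus $v$ represents the zero tangent vector of $\mathcal D$.

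The function $\Delta$ is analytic and invariant under relabeling. The tuples with affinely independent gradients form one component if $k\le p$. If $k=p+1$, they form two components exchanged by relabeling. So one tuple with $\Delta\ne0$ is enough.

Let $e_i$ be orthonormal eigenvectors of $\Psi$. Take $\ell_k=0$ and $\ell_i(x)=e_i\cdot x-R$ for $i<k$, and let $R\to\infty$. Up to exponentially small errors, $T_k=0$, and for $i<k$ we have $\pi_i=0$ and $T_i=m_ie_i$, where

$$m_i=\mathcal E[e_i\cdot X\mid e_i\cdot X\ge R]=R+(1+o(1))\lambda_i/R .$$

Hence $\gamma_i\to1/2$ for $i<k$, and $c=O(R)$. It follows that $R\Delta\to\frac12\sum_{i<k}\lambda_i>0$. □

## 6. PRINCIPAL COMPONENTS AND THE STEADY STATE

We can now describe the limit of almost every run.

**Theorem 1.** *Let $X\sim N_p(0,\Psi)$ with $\Psi$ nonsingular, $p\ge2$ and $k\ge2$. For Lebesgue almost every initial configuration, the $k$-means iterates converge to $k$ distinct self-consistent points $y^*$ with the following properties.*

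*(i) The Hessian of $W$ at $y^*$ is positive semidefinite.*

*(ii) If $y^*$ spans a subspace of dimension $r$, that subspace is spanned by eigenvectors of $\Psi$ belonging to $\lambda_1,\dots,\lambda_r$.*

*(iii) If $r<p$ and $w_{ij}$ is the total mass of $\omega_{ij}$ at $y^*$, then*

$$\lambda_{r+1}\sum_{i<j}w_{ij}(u_i-u_j)^2\le\sum_i\pi_iu_i^2\quad\text{for all }u\in\mathbb R^k. \tag{6.1}$$

*Proof:* Convergence is Proposition 2. At a fixed point $y^*$, use the inner product $\langle\delta,\eta\rangle=\sum\pi_i\delta_i\cdot\eta_i$. By (2.3), $A=dT(y^*)$ is self-adjoint and positive semidefinite. By (2.1), the Hessian form of $W$ is $2\langle\delta,\delta-A\delta\rangle$. So (i) fails exactly when $A$ has an eigenvalue greater than one.

At such a point we apply the cone argument behind the center-stable manifold theorem (compare Cheridito et al. 2022; Muşat and Boumal 2025). Let $\mu$ be the smallest eigenvalue greater than one. Write $\delta=\delta_++\delta_-$ according to the eigenvalues above one and those in $[0,1]$. Choose $\varepsilon>0$ with $\mu-2\varepsilon>1+2\varepsilon$, and an open ball $N\subset\Omega$ about $y^*$ on which $\|dT-A\|\le\varepsilon$.

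Suppose two points of $N$ have a difference $\delta\neq0$ with $\|\delta_+\|\ge\|\delta_-\|$. The difference $\delta'$ of their images satisfies

$$\|\delta_+'\|\ge(\mu-2\varepsilon)\|\delta_+\|,\qquad\|\delta_-'\|\le(1+2\varepsilon)\|\delta_+\| .$$

The condition on $\delta$ is thus preserved while $\|\delta_+\|$ grows geometrically, so the two orbits cannot both remain in $N$. Hence

$$M=\{y:T^t(y)\in N\text{ for all }t\ge0\}$$

lies in a Lipschitz graph over a proper subspace, and is null.

Countably many such balls cover the fixed points at which (i) fails. An orbit converging to one of these points eventually enters one of the corresponding sets $M$. It remains to show that each $T^{-t}(M)$ is null.

A $C^1$ map between manifolds of equal dimension whose derivative is nonsingular almost everywhere is a local diffeomorphism off a null set. Its preimages of null sets are therefore null. For $k\ge p+2$, Proposition 3 now gives the claim.

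For $k\le p+1$, put $\widetilde M=\Pi(M\cap\Omega_0)$. If $y\in N\cap\Omega_0$ and $\Pi(y)\in\widetilde M$, then $y$ has the same image under $T$ as a point of $M$, so $y\in M$. Thus $\Pi^{-1}(\widetilde M)\cap N$ is null. Since $\widetilde M\subset\Pi(N\cap\Omega_0)$ and $\Pi$ is a submersion, Fubini's theorem in local product coordinates shows that $\widetilde M$ is null. Finally,

$$T^{-t}(M)\cap\Omega_0\subset\Pi^{-1}\big(\widetilde T^{-t}(\widetilde M)\big),$$

which is null by Proposition 4. This proves (i).

Let $y^*$ satisfy (i), and let $V$ be its span. Proposition 1 gives $\Psi V=V$. If $V\ne\mathbb R^p$, let $e'\perp V$ be a unit eigenvector with eigenvalue $\lambda'$. For $u\in\mathbb R^k$, take $\delta_i=u_ie'$. The facets are invariant under translation along $e'$, and $e'\cdot X$ is independent of the remaining principal components. So (2.3) gives $\langle\delta,A\delta\rangle=\lambda'\sum_{i<j}w_{ij}(u_i-u_j)^2$. By (i),

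$$\lambda'\sum_{i<j}w_{ij}(u_i-u_j)^2\le\sum_i\pi_iu_i^2. \tag{6.2}$$

On the other hand, $xf=-\Psi\nabla f$. The divergence theorem on $D_i$ gives

$$\pi_iy_i^*=\Psi\sum_{j\ne i}w_{ij}(y_i^*-y_j^*). \tag{6.3}$$

Let $e\in V$ be an eigenvector with eigenvalue $\lambda$, and take $u_i=e\cdot y_i^*$. Then (6.3) yields

$$0<\sum_i\pi_iu_i^2=\lambda\sum_{i<j}w_{ij}(u_i-u_j)^2.$$

Comparison with (6.2) gives $\lambda'\le\lambda$, which proves (ii). Taking $\lambda'=\lambda_{r+1}$ in (6.2) proves (iii). □

The theorem also describes what happens inside the traps found by Tarpey (1999). On a principal component subspace $L$, the algorithm coincides with the algorithm for the marginal normal distribution on $L$. If $\dim L\ge2$, almost every start in $L$ therefore ends in a subspace that is leading among the components of $L$.

**Example 1.** Let $k=3$ and $\Psi=\operatorname{diag}(\sigma^2,1)$ with $\sigma>1$. By (ii), almost every run ends either in a triangle or on the first axis. A univariate normal distribution has only one self-consistent set of three points (Kieffer 1983). Here it consists of $0$ and approximately $\pm1.224\sigma$, and its middle domain has probability $\pi_0\approx0.4595$.

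By (6.3), the two nonzero weights $w_{ij}$ both equal $(1-\pi_0)/2\sigma^2$. Taking $u=(-\pi_0,1-\pi_0,-\pi_0)$ in (6.1) gives $\sigma^2\ge1/\pi_0$. Hence, for

$$1<\sigma<\pi_0^{-1/2}\approx1.475,$$

almost every run converges to a triangle. Tarpey (1999) simulated the case $\sigma=1.2$ from collinear starts and saw the sample algorithm eventually form a triangle. For the population, collinear starts remain collinear by Proposition 1, but almost every start leads to a triangle.

## 7. DISCUSSION

For elliptical distributions with positive density, the span of every iterate is determined by the initial set and the covariance matrix. For normal distributions, the $k$-means algorithm can end in a non-leading principal component subspace only from a null set of starting points. The exceptional set cannot be dropped, because starts inside such a subspace never leave it.

Theorem 1 gives a second-order necessary condition for a minimum. It implies that the limit is a local minimum when the Hessian is nonsingular, but it makes no claim of global optimality. It concerns finite initial sets and the population algorithm, and does not cover curves or finite samples.

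Normality was used for the boundedness and definability arguments of Section 4, for analyticity, and for the tail estimates of Section 5. Whether Theorem 1 holds for other elliptical distributions is left open.
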